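\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\XX}{\mathcal{X}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Control sets of linear systems on the two-dimensional solvable Lie group: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a one-input linear control system on the connected non-Abelian Lie group of dimension two, with nonzero drift and control field, and with piecewise constant controls in a compact interval having zero in its interior. Ayala and Da Silva proved that it has either infinitely many control sets or exactly one, and that in the latter case the control set has interior points precisely when the Lie algebra rank condition holds. We give a short, self-contained proof. Uniqueness comes from the fact that a trajectory can only turn back by meeting the line where the drift vanishes. The same line then yields every control set explicitly.
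\end{abstract}

\section{Introduction}

Linear control systems were carried from Euclidean spaces to matrix groups by Markus \cite{Markus} and to connected Lie groups by Ayala and Tirao \cite{AyTi}. By the equivalence theorem of Jouan \cite{Jouan}, these systems and their projections to homogeneous spaces model a large class of control-affine systems. They often fail to be controllable, and one then looks for their control sets, the maximal regions of approximate controllability.

The first non-Abelian example is the solvable group $G$ of dimension two. Controllability on $G$ was characterized by Dath and Jouan \cite{DaJo}, and the control sets were found by Ayala and Da Silva \cite{AD}, whose main result is Theorem \ref{main} below. Their proof goes through five normal forms. For the last one they construct a cone, prove that it is invariant, join its interior points by explicit trajectories, and exclude other control sets by estimating distances to the cone. These steps split further according to the signs and sizes of the parameters.

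There are also uniqueness theorems for large classes of groups. They assume that a reachable set is open \cite{ADZ,DS26}, or that a subgroup attached to the drift is compact \cite{DS25}. They concern control sets with nonempty interior, whereas Theorem \ref{main} counts all control sets. The distinction matters even for classical linear systems on $\R^2$, where the boundary of one control set can be another \cite{ADM}.

Our purpose is to prove the whole theorem without normal forms and without first finding the control set. Let $L$ be the line of zeros of the drift. When the control field is not vertical, two facts suffice. First, any point of $L$ can be steered to any other. Second, there is a linear function that increases on one side of $L$ and decreases on the other, whatever the control. The second fact ties every control set to $L$, and the first then leaves room for only one. Stable, neutral and unstable drifts are treated together.

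Several ingredients are known. The formula $\cl\OO^+(e)\cap\OO^-(e)$ for a control set is standard \cite{CK} and is used for linear systems in \cite{ADZ}. Under the rank condition we obtain the first fact from the classical linearization test \cite{LM} and a familiar connectedness argument (compare \cite[Lemma 2.10]{DS25}). When the reachable set is open, that fact is also a special case of results in \cite{DS16}. The curve where the drift and the control field are collinear is a classical tool for global controllability in the plane with unbounded inputs \cite{Hunt,Sun}. What we add is its use, in Lemma \ref{crossing}, to capture all control sets at once. None of these results is assumed in our proofs.

Section 2 fixes the definitions and the system. Sections 3.1 and 3.2 contain the proof of the main theorem. Section 3.3, which that proof does not use, derives the explicit form of the control sets.

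\section{Preliminaries}

\subsection{Orbits and control sets}

Fix $\Omega=[u_*,u^*]$ with $u_*<0<u^*$. A \emph{control} is a piecewise constant function with values in $\Omega$. Consider a smooth system $\dot p=f(p,u)$ whose solutions exist for all times. We write $p\rightsquigarrow q$ if some control steers $p$ to $q$ in a time $t\geq0$. This relation is reflexive and transitive. The positive and negative orbits of $p$ are
\[
\OO^+(p)=\{q:\ p\rightsquigarrow q\}\qquad\mbox{and}\qquad\OO^-(p)=\{q:\ q\rightsquigarrow p\}.
\]
A \emph{control set} is a nonempty set $D$ that is maximal among those satisfying:
\begin{itemize}
\item[(i)] from each point of $D$, some trajectory stays in $D$ for all $t\geq 0$;
\item[(ii)] $D\subset\cl\OO^+(p)$ for every $p\in D$.
\end{itemize}
Both properties pass to unions of chains, so every nonempty set that has them lies in a control set. We call $p$ a \emph{rest point} if $f(p,u)=0$ for some $u\in\Omega$.

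\begin{lemma}\label{rest}
If $p$ is a rest point, then $\cl\OO^+(p)\cap\OO^-(p)$ satisfies (i) and (ii).
\end{lemma}

\begin{proof}
Let $q$ belong to this set. Since $q\rightsquigarrow p$, we have $\cl\OO^+(p)\subset\cl\OO^+(q)$, which gives (ii). For (i), steer $q$ to $p$ and remain there. This trajectory lies in $\OO^-(p)$. It also lies in $\cl\OO^+(p)$, which is positively invariant by continuous dependence on initial values.
\end{proof}

\subsection{Linear systems on the half-plane}

We keep the coordinates of \cite{AD}. The group is $G=(0,\infty)\times\R$, with product $(x_1,y_1)(x_2,y_2)=(x_1x_2,y_2+x_2y_1)$ and identity $e=(1,0)$. Given nonzero pairs $(a,b)$ and $(\alpha,\beta)$, put
\[
w(x,y)=a(x-1)+by\qquad\mbox{and}\qquad\gamma=a\alpha+b\beta .
\]
The linear control system with drift $\XX=(0,w)$ and control field $Y=(\alpha x,\beta x)$ is
\begin{equation}\tag{$\Sigma$}
\dot x=u\alpha x,\qquad \dot y=w+u\beta x,\qquad u\in\Omega .
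\end{equation}
The drift vanishes on
\[
L=\{p\in G:\ w(p)=0\},
\]
the intersection of $G$ with a straight line through $e$. Along any trajectory,
\begin{equation}\label{wdot}
\dot w=bw+u\gamma x .
\end{equation}

The \emph{Lie algebra rank condition} (LARC) requires $\XX$, $Y$ and their iterated brackets to span $\R^2$ at every point. It is equivalent to $\alpha\gamma\neq0$. Indeed, if $\alpha\gamma\ne0$, then $Y$ and $[Y,\XX]=(0,\gamma x)$ are independent everywhere. If $\alpha=0$, both $\XX$ and $Y$ are tangent to the vertical lines, and if $\gamma=0$, both are tangent to $L$.

\section{The control sets of $\Sigma$}

The following is \cite[Theorem 3.1]{AD}, together with a formula for the control set.

\begin{theorem}\label{main}
Let $\Sigma$ be as in Section 2.2.
\begin{itemize}
\item[1.] If $\alpha=0$, there are infinitely many control sets.
\item[2.] If $\alpha\neq0$, there is exactly one control set, namely
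\[
\CC=\cl\OO^+(e)\cap\OO^-(e).
\]
Its interior is nonempty if and only if $\Sigma$ satisfies the LARC.
\end{itemize}
\end{theorem}

\subsection{The case $\alpha=0$}

\begin{proof}[Proof of item 1]
Here $\beta\neq0$. For all $x$ near $1$ the number
\begin{equation}\label{ux}
u_x=\frac{a(1-x)}{\beta x}
\end{equation}
belongs to $\Omega$, and this control keeps $(x,0)$ at rest. Thus $\{(x,0)\}$ satisfies (i) and (ii), and lies in a control set. Since $\dot x=0$, property (ii) confines that control set to $\{x\}\times\R$. Different values of $x$ therefore give different control sets.
\end{proof}

\subsection{The case $\alpha\neq0$}

\begin{lemma}\label{line}
If $\alpha\neq0$, then $L\subset\OO^+(e)\cap\OO^-(e)$. Moreover, $\CC=L$ when $\gamma=0$, and $e\in\inte\CC$ when $\gamma\neq0$.
\end{lemma}

\begin{proof}
Suppose that $\gamma=0$. Then $b\neq0$, since otherwise $a=b=0$. So $L$ is a graph over $x\in(0,\infty)$. By (\ref{wdot}), no trajectory enters or leaves $L$. A constant control multiplies $x$ by $\exp(u\alpha t)$, and $u\alpha$ takes both signs. Hence $\OO^\pm(e)=L$ and $\CC=L$.

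Suppose that $\gamma\neq0$. We apply the linearization test at each $p=(x,y)\in L$. Let $E(u_1,u_2)$ be the point reached from $p$ by using the constant $u_1$ and then the constant $u_2$, each for unit time. Then $E(0,0)=p$. The variational equation at $p$ is
\[
\dot\xi=A\xi+uY(p),\qquad A=\begin{pmatrix}0&0\\ a&b\end{pmatrix},
\]
so the partial derivatives of $E$ at the origin are $\exp(A)v$ and $v$, where $v=\int_0^1\exp(sA)Y(p)\,ds$. The first coordinate of $v$ is $\alpha x\neq0$. Since $A^2=bA$, we have $\exp(A)-\mathrm{Id}=\kappa A$ with $\kappa=\int_0^1\exp(sb)\,ds>0$, and so
\[
\exp(A)v-v=\kappa Av=\kappa(\exp(A)-\mathrm{Id})Y(p)=(0,\kappa^2\gamma x)\neq0 .
\]
The partial derivatives are thus independent, and $\OO^+(p)$ is a neighborhood of $p$ by the inverse function theorem. So is $\OO^-(p)$, because reversing time only changes the signs of $a,b,\alpha,\beta$.

In particular $e\in\inte\CC$. Also, the classes of mutual reachability cut $L$ into relatively open sets. As $L$ is connected, it lies in a single class.
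\end{proof}

\begin{lemma}\label{crossing}
If $\alpha\neq0$, then every set $D$ satisfying (i) and (ii) is contained in $\CC$.
\end{lemma}

\begin{proof}
Let $p\in D$. By Lemma \ref{line} we may assume that $p\notin L$. Let $\sigma=\pm1$ be the sign of $w(p)$, and put $h=\sigma(y-\beta x/\alpha)$. For every control,
\[
\dot h=\sigma w .
\]
Hence $h$ increases strictly while a trajectory stays on the same side of $L$ as $p$.

By (i), a short arc from $p$ ends at a point $q\in D$ on that side, with $h(q)>h(p)$. By (ii), there are points $p_n\in\OO^+(q)$ converging to $p$, and we may assume that $h(p_n)<h(q)$. A trajectory from $q$ to $p_n$ cannot stay on that side, so it passes through a point $r_n\in L$. Lemma \ref{line} now gives
\[
p\rightsquigarrow q\rightsquigarrow r_n\rightsquigarrow e\rightsquigarrow r_n\rightsquigarrow p_n .
\]
Therefore $p\in\OO^-(e)$ and $p=\lim p_n\in\cl\OO^+(e)$.
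\end{proof}

\begin{proof}[Proof of item 2]
The identity is a rest point, so $\CC$ satisfies (i) and (ii) by Lemma \ref{rest}. By Lemma \ref{crossing} it is the largest such set, and hence the only control set. By Lemma \ref{line} it has interior points exactly when $\gamma\neq0$, which for $\alpha\neq0$ is the LARC.
\end{proof}

This completes the proof of Theorem \ref{main}.

\subsection{The shape of the control sets}

We now recover the description in \cite[Theorems 3.2, 3.7 and 3.9]{AD}. When $b\gamma\neq0$, put
\[
z=\frac{w}{\gamma x}.
\]
This is the slope used in the proof of \cite[Lemma 3.5]{AD}; see \cite{CRS} for the corresponding projection of general bilinear systems. The pair $(x,z)$ maps $G$ diffeomorphically onto $(0,\infty)\times\R$, and the level sets of $z$ are the rays in $G$ issuing from $(0,a/b)$. By (\ref{wdot}), $z$ obeys an equation of its own:
\begin{equation}\label{scalar}
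\dot z=F_u(z):=bz+u(1-\alpha z).
\end{equation}
Define
\[
I=\{z\in\R:\ F_{u_*}(z)<0<F_{u^*}(z)\},\qquad
J=\begin{cases}\cl I&\mbox{if }b<0,\\ I&\mbox{if }b>0.\end{cases}
\]
The set $I$ is an open interval containing $0$, possibly unbounded.

\begin{lemma}\label{interval}
Let $b\neq0$, and let $R^\pm$ be the positive and negative orbits of $0$ for (\ref{scalar}). Then $\cl R^+\cap R^-=J$. If $b>0$, each component of $\R\setminus I$ is positively invariant.
\end{lemma}

\begin{proof}
The controls $u^*$ and $u_*$ move $z$ through $I$ to the right and to the left, so $I\subset R^+\cap R^-$.

Let $m$ be a finite endpoint of $I$. The affine function $u\mapsto F_u(m)$ vanishes at an endpoint of $\Omega$ and equals $bm\neq0$ at $u=0$. For every $u\in\Omega$, therefore, $F_u(m)$ is zero or has the sign of $bm$. By uniqueness of solutions, $[m,\infty)$ is positively invariant if all the $F_u(m)$ are nonnegative, and $(-\infty,m]$ is positively invariant if they are all nonpositive.

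If $b<0$, it follows that $\cl I$ is positively invariant, so $\cl R^+=\cl I$. The zero control brings every point into $I$, so $R^-=\R$. If $b>0$, it follows that the components of $\R\setminus I$ are positively invariant, so $R^-=I\subset R^+$.
\end{proof}

\begin{theorem}\label{shape}
Let $\Sigma$ be as in Section 2.2. The following is a complete list of its control sets.
\begin{itemize}
\item[1.] If $\alpha=\gamma=0$: the lines $\{x\}\times\R$ with $u_x\in\inte\Omega$, and the singletons $\{(x,y)\}$ with $u_x\in\{u_*,u^*\}$, where $u_x$ is given by (\ref{ux}).
\item[2.] If $\alpha=0$ and $\gamma\neq0$: for each $x>0$, the vertical segment $(\{x\}\times\R)\cap z^{-1}(J)$, which meets $L$, and, when $b>0$, each of its two endpoints as a singleton.
\item[3.] If $\alpha\neq0$ and $\gamma=0$: the set $L=\{(x,y)\in G:\ y=\beta(x-1)/\alpha\}$.
\item[4.] If $\alpha\gamma\neq0$ and $b=0$: the group $G$, on which $\Sigma$ is controllable.
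\item[5.] If $\alpha\gamma\neq0$ and $b\neq0$: the cone $z^{-1}(J)$ with vertex $(0,a/b)$. It is closed in $G$ for $b<0$ and open for $b>0$.
\end{itemize}
\end{theorem}

\begin{proof}
When $\alpha=0$, every control set lies in an invariant vertical line, so in items 1 and 2 we fix $x$.

1. Here $b=0$ and $\dot y=\beta x(u-u_x)$. If $u_x\in\inte\Omega$, then $y$ can move at constant speed in either direction, and the line is a control set. Otherwise all trajectories are monotone in one common direction, and (ii) allows only singletons. These satisfy (i) exactly when $u_x\in\Omega$.

2. Here $b\neq0$, the system on the line is $\dot z=bz+u$, and $\cl I=\{z:\ -bz\in\Omega\}$. Near a point $z_0\notin\cl I$, all velocities have the same strict sign. Any short arc from $z_0$ thus ends in a closed, positively invariant half-line that omits $z_0$, and $z_0$ lies in no control set. By Lemmas \ref{rest} and \ref{interval}, $J$ satisfies (i) and (ii). This settles the case $b<0$. If $b>0$, each endpoint $m$ of $I$ is a rest point, and $\cl\OO^+(m)\cap\cl I=\{m\}$ by Lemma \ref{interval}. So $\{m\}$ is the only control set containing $m$, and the remaining control set is $I$.

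3. This is Lemma \ref{line}, since $-a/b=\beta/\alpha$.

4. Here $L=\{1\}\times\R$. As $\dot x=u\alpha x$, every point can be steered to $L$ and reached from $L$. By Lemma \ref{line}, $\OO^\pm(e)=G$.

5. By Lemma \ref{line}, a point can be steered to $e$ exactly when it can be steered to $L=z^{-1}(0)$, and the same holds in reversed time. Hence $\OO^\pm(e)=z^{-1}(R^\pm)$. Taking closures in the coordinates $(x,z)$ and using Lemma \ref{interval}, we obtain $\CC=z^{-1}(\cl R^+\cap R^-)=z^{-1}(J)$.
\end{proof}

\begin{remark}
Let $b<0$ and put $m_u=u/(u\alpha-b)$. Solving the two linear inequalities that define $I$ gives $J=[m_{u_*},m_{u^*}]$ if $b\notin\alpha\Omega$. If $b\in\alpha\Omega$, it gives $J=(-\infty,m_{u^*}]$ for $\alpha>0$ and $J=[m_{u_*},\infty)$ for $\alpha<0$. These are the three cones of \cite[Lemma 3.5]{AD}. In the version of \cite{AD} cited here, the case $b>0$ is left to analogy. The openness of the cone and the singletons of item 2, which are particular to that case, are not recorded there.
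\end{remark}

\end{document}
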